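\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathbb{N}}
\newcommand\Q{\mathbb{Q}}
\newcommand\cP{\mathcal{P}}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\dist{dist}

\begin{document}

\title{On the approximation rate of almost multilinear matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

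\begin{abstract}
A matroid is almost multilinear if $c$ times its rank function is within $o(c)$ of the dimension function of a subspace arrangement. This article studies how the least possible error grows with $c$. We show that it can be prescribed up to constant factors by a single matroid of rank three, over all fields at once. This holds for every efficiently computable rate $f$ such that $f(c)$ and $c/f(c)$ are nondecreasing and $c/f(c)$ outgrows all powers of $\log c$. We also classify the exponents. For a family of reals $\beta_p\in[0,1]$ indexed by the characteristics, some matroid has error $c^{\beta_p+o(1)}$, up to an additive constant, in each characteristic $p$ if and only if the family is uniformly limit computable. As a consequence, for each rate $f$ as above there is an access structure whose optimal linear secret sharing schemes for secrets of length $c$ have shares of length $c+\Theta(f(c))$, up to an additive constant. The lower bounds rest on an exponential dimension bound for matrix algebras that almost commute in the rank metric.
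\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
Let $M=(E,r)$ be a matroid and $\F$ a field. An \emph{arrangement} is a family $\{W_e\}_{e\in E}$ of subspaces of a finite dimensional $\F$-vector space. We write $W_S=\sum_{e\in S}W_e$ and define the \emph{defect} of $M$ at scale $c\in\N$ by
\[
\delta_{M,\F}(c)=\min_{\{W_e\}}\ \max_{S\subseteq E}\ \bigl|\dim W_S-c\,r(S)\bigr|.
\]
The matroid is multilinear over $\F$ when its defect vanishes at some scale, and almost multilinear when $\delta_{M,\F}(c)=o(c)$. K\"uhne and Yashfe proved that the second property is undecidable~\cite{KY}. Its definition says nothing about how good the approximations are, which suggests the following question.

\begin{prob}\label{prob:main}
How fast can the defect of an almost multilinear matroid grow, and how can its growth depend on the field?
\end{prob}

Even a proof that the defect can be unbounded needs an idea. Every linear rank inequality valid over $\F$ holds for $c\,r$ if $M$ is almost multilinear over $\F$, so these inequalities give no lower bound.

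\subsubsection{Growth rates}
For nonnegative functions we write $f\asymp g$ if $(1+f)/(1+g)$ lies between two positive constants. Logarithms are to base $2$.

\begin{theorem}\label{thm:rates}
Let $f:\N\to[1,\infty)$ satisfy the following conditions.
\begin{enumerate}[(a)]
\item The functions $f(c)$ and $c/f(c)$ are eventually nondecreasing.
\item For every $A$ we have $f(c)=O(c/(\log c)^A)$.
\item The number $\log f(2^n)$ can be computed up to a bounded additive error in time polynomial in $n$.
\end{enumerate}
Then there is a simple connected matroid $M$ of rank three such that $\delta_{M,\F}\asymp f$ for every field~$\F$.
\end{theorem}

Examples are $c^\beta(\log c)^\gamma$ for rational $\gamma$ and rational $0<\beta<1$, as well as $c/2^{\sqrt{\log c}}$, $\log c$, $\log\log c$ and the iterated logarithm. For $f(c)=c^\beta$, the least scale at which $M$ can be approximated with relative error $\varepsilon$ is $\Theta(\varepsilon^{-1/(1-\beta)})$.

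\subsubsection{Exponents}
For exponents we give a complete answer to Problem~\ref{prob:main}, including the dependence on the characteristic. Let $\Pi$ consist of $0$ and the primes. A family of real numbers $(\beta_p)_{p\in\Pi}$ is \emph{uniformly limit computable} if there is a computable function $q:\Pi\times\N\to\Q$ with $\beta_p=\lim_{s\to\infty}q(p,s)$ for all $p$. No bound on the speed of convergence is required.

\begin{theorem}\label{thm:exponents}
For a family of real numbers $(\beta_p)_{p\in\Pi}$ the following are equivalent.
\begin{enumerate}[(i)]
\item There is a matroid $M$ such that $1+\delta_{M,\F}(c)=c^{\beta_p+o(1)}$ for every $p\in\Pi$ and every field $\F$ of characteristic $p$.
\item There is such a matroid which is simple, connected, of rank three, and almost multilinear over every field.
\item All $\beta_p$ lie in $[0,1]$ and the family is uniformly limit computable.
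\end{enumerate}
\end{theorem}

Thus a finite configuration of points and lines can have an uncomputable exponent. Moreover, its exponents in all positive characteristics place no restriction on its exponent in characteristic zero. Both theorems are proved in Section~\ref{sec:prescribing}.

\subsection{Linear secret sharing}
The \emph{overhead} of a secret sharing scheme is the length of its longest share minus the length of the secret. The optimal information ratio of an access structure records only the part of the overhead that is linear in the length of the secret. For linear schemes, we show that the sublinear part can have any of the growth rates above.

\begin{coro}\label{cor:sharing}
For every $f$ as in Theorem~\ref{thm:rates} there is an access structure, all of whose minimal qualified sets have size two or three, with the following property. Over every finite field $\F$, the least overhead $\omega(c)$ of a perfect $\F$-linear scheme with secrets in $\F^c$ satisfies $\omega\asymp f$.
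\end{coro}

For instance, there is an access structure for which shares of $c+\Theta(\sqrt c)$ bits are necessary and sufficient to share $c$ bits $\F_2$-linearly.

\subsection{Related work}
The undecidability theorem of~\cite{KY} was extended to almost entropic matroids by Yashfe~\cite{Yas}. K\"uhne, Pendavingh and Yashfe~\cite{KPY} encode noncommutative equations in matroids by von Staudt constructions. They observe in \cite[Remark~3.6]{KPY} that a matrix solution need not give a representation, because differences of matrices can have intermediate rank. For group presentations this difficulty is overcome in~\cite{KY} by \emph{scrambling}. Our Section~\ref{sec:transfer} follows that idea with a different implementation, which applies to rings and preserves the defect up to constants. Computability also governs the characteristic sets of matroids over division rings, by a theorem of Chen, Li and Wang~\cite{CLW}.

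The closest recent results concern the cones of rank functions. Konstantinidis, Li and Mogavero~\cite{KLM} prove that the validity of information inequalities, and of linear rank inequalities over a fixed finite field, is undecidable. R.~Chen~\cite{Chen} classifies the closures of the rational linear images of these cones. Both papers encode computations by linear maps, and control the accumulated error by letting ranks change geometrically along the computation. The latter uses stack machines, and our Lemma~\ref{lem:flow} and Lemma~\ref{lem:model} are of the same kind as \cite[Lemmas~2 and~A]{Chen}. Statements about cones are invariant under scaling, whereas Problem~\ref{prob:main} is about the failure of this invariance.

For groups, the dimension needed for a given accuracy is measured by the sofic, hyperlinear and linear sofic profiles \cite{Cor,SV,AC}. Slofstra~\cite{Slo} and Douglas and Mghirbi~\cite{DM} obtain superpolynomial lower bounds for the first two by forcing many conjugates of a finite group to almost commute. We use this scheme as well. Their dimension bounds concern permutations and unitary matrices, and Proposition~\ref{prop:commuting} supplies a substitute for the rank metric over an arbitrary field. In spirit, our theorems are analogues of the realization theorems for Dehn functions~\cite{SBR}. Matroid ports that are close to ideal without being ideal were studied by Beimel and Livne~\cite{BL}. We know of no earlier work that determines an unbounded order of growth for the defect of an almost multilinear matroid.

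\subsection{Methods and structure of the article}
We first replace matroids by systems of matrix equations, whose defect is the rank to which the equations must fail. We then build a system that describes a machine working in rounds. An approximate solution assigns a subspace to each configuration of the machine, and the dimension of this subspace flows along the computation.

To complete $m$ rounds, the subspace has to carry $m+1$ almost commuting copies of $M_2(\F)$, so its dimension must be exponential in $m$. A solution of size $c$ therefore has to leave the computation after about $\log c$ rounds. It can only do so through a countdown, in which the dimension is halved a prescribed number of times. The dimension left at the end of the countdown is the defect. By choosing the length of the countdown we choose the growth rate.

The sections are arranged as follows.
\begin{enumerate}[(a)]
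\item Section~\ref{sec:prelim} fixes notation and proves a lemma on generic matrices.
\item Section~\ref{sec:transfer} turns a system of equations into a matroid of rank three with the same defect, up to constants.
\item Section~\ref{sec:commuting} proves the dimension bound for almost commuting matrix algebras.
\item Section~\ref{sec:machines} attaches equations to a machine and analyzes their approximate solutions.
\item Section~\ref{sec:prescribing} chooses the machine and proves the main theorems.
\item Section~\ref{sec:sharing} treats secret sharing.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroids}
We use the terminology of~\cite{Oxl}. Taking direct sums of arrangements shows that $\delta_{M,\F}$ is subadditive, so $\delta_{M,\F}(c)/c$ converges to its infimum. The condition $\delta_{M,\F}(c)=o(c)$ therefore agrees with the definition of almost multilinearity in~\cite{KY}. Subadditivity also shows that a defect which vanishes at some scale is bounded.

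\subsection{Ranks and distances}
All vector spaces are finite dimensional. For linear maps we write $A\approx_k B$ if $\rk(A-B)=O(k)$. This relation is preserved by composition with arbitrary linear maps on either side. A square matrix of corank $j$ differs from an invertible matrix by a matrix of rank $j$. We write $[A,B]=AB-BA$.

On the subspaces of a vector space we use the metric
\[
\dist(U,U')=\dim(U+U')-\dim(U\cap U').
\]
The graphs of two linear maps $A,B$ are at distance $2\rk(A-B)$. If a subspace of $V_1\oplus V_2$ has dimension $\dim V_1+O(k)$ and meets $V_2$ in dimension $O(k)$, then it is at distance $O(k)$ from the graph of a linear map $V_1\to V_2$.

\subsection{Systems of equations}
\begin{defn}
A \emph{system} is a finite nonempty set $\cP\subseteq\Z\langle x_1,\dots,x_n\rangle$ of polynomials in noncommuting variables. Its \emph{defect} is
\[
\delta_{\cP,\F}(c)=\min_{A_1,\dots,A_n\in M_c(\F)}\ \max_{g\in\cP}\ \rk g(A_1,\dots,A_n).
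\]
\end{defn}
An equation $g=g'$ stands for the polynomial $g-g'$. A tuple of matrices is a \emph{solution up to rank $k$} if each polynomial of the system has rank at most $k$ on it.

\subsection{Generic matrices over arbitrary fields}
Let $\mathcal A$ be a vector space over $\F$. We say that a polynomial map $\Phi:\mathcal A\to M_c(\F)$ \emph{has a free factor} if, in some linear coordinate system on $\mathcal A$, it has one of the forms
\[
\pm R+K,\qquad \pm RR'+K,\qquad \pm R'R+K.
\]
Here the entries of the $c\times c$ matrices $R$ and $R'$ are distinct coordinates, and $K$ does not depend on the entries of $R$.

\begin{lemm}\label{lem:generic}
If $\Phi_1,\dots,\Phi_N:\mathcal A\to M_c(\F)$ have free factors, then at some point of $\mathcal A$ all their coranks are bounded by a constant that depends only on $N$.
\end{lemm}
\begin{proof}
Each $\Phi_i$ takes the value $I$, as we see by setting $R'=I$ and solving for $R$. If $\F$ is infinite, the nonzero polynomial $\prod_i\det\Phi_i$ is nonzero at some point.

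Let $\F$ be finite. A uniformly random square matrix has on average fewer than two vectors in its kernel, so it has corank at least $j$ with probability at most $2^{1-j}$. Choose a point of $\mathcal A$ uniformly, and condition on all coordinates outside $R$. Replace $R'$, if it occurs, by an invertible matrix, changing it by a matrix whose rank is the corank of $R'$. After this replacement $\Phi_i$ is uniformly distributed. Hence the original $\Phi_i$ has corank at least $2j$ with probability at most $2^{2-j}$. A union bound with $j=\lceil\log N\rceil+3$ finishes the proof.
\end{proof}

\section{From equations to matroids of rank three}\label{sec:transfer}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:transfer}
For every system $\cP$ there is a simple connected matroid $M$ of rank three such that $\delta_{M,\F}\asymp\delta_{\cP,\F}$ for every field $\F$.
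\end{theorem}

Throughout the section $k\ge1$, and all implied constants depend only on $\cP$. A square matrix is \emph{almost invertible} if its corank is $O(k)$, and two subspaces are \emph{close} if their distance is $O(k)$.

\subsection{Scrambling a system}
We rewrite $\cP$ so that any two variables can be given values with almost invertible difference. To do so we split each variable into additive shares, as is done for private circuits~\cite{ISW}.

Adding a new variable $y$ with an equation $y=g$, and substituting $y$ for some occurrences of $g$, changes the defect by a bounded factor. We can in this way compute each product from two fresh copies of its factors. So we may assume that there are disjoint sets of \emph{left} and \emph{right} variables, and that each monomial in $\cP$ is $1$, a variable, or a left variable times a right variable.

\begin{construction}\label{con:scrambling}
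Substitute for each variable $x$ a sum $x^{(1)}+x^{(2)}+x^{(3)}$ of three new variables, its \emph{shares}. Write each $g\in\cP$ as $\sum_{l=1}^N\epsilon_l\tau_l$ with $N\ge2$, where $\epsilon_l=\pm1$ and the $\tau_l$ are monomials in the shares. Repetitions are allowed.

The new system $\cP'$ is written in terms of a set of \emph{labels}. These are the constants $0$ and $1$, the shares, and the following further variables.
\begin{enumerate}[(a)]
\item There is one variable for each quadratic monomial $yy'$ that occurs, with an equation saying that it equals $yy'$. Each $\tau_l$ is now a label.
\item For each $g\in\cP$ there are \emph{masks} $\xi_1,\dots,\xi_N$ and \emph{partial sums} $s_0,\dots,s_{3N-1}$. Put $s_{3N}=s_0$ and
\[
(u_1,\dots,u_{3N})=(\xi_1,\epsilon_1\tau_1,\ \xi_2,\epsilon_2\tau_2,\ \dots,\ \xi_N,\epsilon_N\tau_N,\ -\xi_1,\dots,-\xi_N).
\]
We impose $s_i=s_{i-1}+u_i$ for $1\le i\le 3N$.
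\end{enumerate}
After moving negative terms to the other side, each equation of $\cP'$ reads $d=a+b$ or $d=ab$ for three distinct nonzero labels $a,b,d$. In the second case none of them is $1$.
\end{construction}

\begin{lemm}\label{lem:scrambling}
A solution of $\cP'$ up to rank $k$ gives a solution of $\cP$ of the same size up to rank $O(k)$. A solution of $\cP$ up to rank $k$ gives a solution of $\cP'$ of the same size up to rank $k$ in which the difference of any two distinct labels has corank $O(1)$.
\end{lemm}
\begin{proof}
For the first statement, add the equations in (b) and substitute those in (a).

For the second, choose two shares of each variable freely, and choose the third so that their sum is the given value. Choose the masks and each $s_0$ freely as well. These choices form a vector space $\mathcal A$. Define the other labels by their equations, omitting those with $i=3N$. An omitted equation fails by the value of a polynomial of $\cP$, so it holds up to rank $k$. By Lemma~\ref{lem:generic} it suffices to show that each difference of distinct labels, apart from $\pm(1-0)$, has a free factor. We may translate coordinates in doing so, since this affects neither the uniform distribution nor the proof of that lemma.

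\emph{Case 1: each label is a monomial or $0$.} Together they involve at most two shares of each variable, so the shares involved are part of a coordinate system. A monomial is determined by its set of shares. Hence some share occurs in exactly one of the two labels, and it is a free factor.

\emph{Case 2: one label is a mask and the other is not a partial sum.} The mask is a free factor.

\emph{Case 3: one label is a partial sum for $g$ and the other is not a partial sum for $g$.} The variable $s_0$ belonging to $g$ is a free factor.

\emph{Case 4: both are partial sums for $g$.} The difference is $\pm(u_{i+1}+\dots+u_j)$ with $0\le i<j<3N$. If this interval contains the term $\xi_N$, then that mask is a free factor, since $-\xi_N=u_{3N}$ is absent. Otherwise the interval lies on one side of that term and contains each mask at most once. It then either contains a mask, which is a free factor, or is a single term $\epsilon_l\tau_l$, which is covered by Case~1.
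\end{proof}

\subsection{The matroid of a scrambled system}
We use von Staudt's description of addition and multiplication by complete quadrangles. All labels lie on one line, and each equation receives its own quadrangle.

\begin{construction}\label{con:matroid}
Adjoin a further label $\infty$. The ground set of $M$ consists of the labels and of four \emph{vertices} $P_1,\dots,P_4$ for each equation of $\cP'$. The lines with more than two points are the set of all labels and, for each equation, the six \emph{sides} $\{P_i,P_j,m_{ij}\}$, where the label $m_{ij}$ is given by the table
\[
\begin{array}{c|cccccc}
 & m_{12}&m_{13}&m_{14}&m_{23}&m_{24}&m_{34}\\\hline
d=a+b&\infty&a&d&0&b&\infty\\
d=ab&b&d&0&\infty&1&a
\end{array}
\]
Sides with a common vertex have different labels, so any two of these lines share at most one point. They therefore define a simple matroid of rank three \cite[Section~1.5]{Oxl}. It is connected, since the line of labels is connected and each vertex lies in a circuit with a label.
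\end{construction}

Let $L$ be the sum of the first two summands of $\F^c\oplus\F^c\oplus\F^c$. An arrangement in this space is \emph{standard} if
\[
W_\infty=\{(0,v,0)\},\qquad W_a=\{(v,A_av,0)\},\qquad W_P=\{(x_Pv,y_Pv,v)\}
\]
for labels $a\ne\infty$ and vertices $P$. Here $v$ ranges over $\F^c$, and $A_a,x_P,y_P\in M_c(\F)$ with $A_0=0$ and $A_1=I$. We regard $p_P=(x_P,y_P)$ as a map $\F^c\to L$. For vertices $P,Q$ we have
\begin{equation}\label{eq:slopes}
\begin{aligned}
\dim(W_P+W_Q+W_a)&=2c+\rk\bigl(y_P-y_Q-A_a(x_P-x_Q)\bigr),\\
\dim(W_P+W_Q+W_\infty)&=2c+\rk(x_P-x_Q).
\end{aligned}
\end{equation}

Theorem~\ref{thm:transfer} is the combination of the next two lemmas.

\begin{lemm}
If $\delta_{M,\F}(c)\le k$ then $\delta_{\cP,\F}(c)=O(k)$.
\end{lemm}
\begin{proof}
Take an arrangement with error at most $k$, and fix a vertex $P$. As $\{0,\infty,P\}$ is a basis, there is a linear map $W_E\to\F^c\oplus\F^c\oplus\F^c$ with kernel of dimension $O(k)$ which takes $W_0,W_\infty,W_P$ close to the three summands. Replace all subspaces by their images.

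The subspace of a label $a\ne\infty$ is close to a subspace of $L$ and meets the second summand in dimension $O(k)$. The subspace of a vertex meets $L$ in dimension $O(k)$. So all of them are close to graphs of the standard form. Since $\{0,1\}$ is independent we can take $A_1$ invertible, and a change of basis in the second summand gives $A_1=I$. We obtain a standard arrangement with error $O(k)$.

Fix an equation of $\cP'$. Write $(x_i,y_i)=p_{P_i}-p_{P_1}$ and $u=x_3$, and abbreviate $\approx_k$ to $\approx$. Since $\{P_1,P_3,\infty\}$ is a basis, $u$ is almost invertible by~\eqref{eq:slopes}. We now apply~\eqref{eq:slopes} to the six sides.

For $d=a+b$, the sides $12$ and $34$ give $x_2\approx0$ and $x_4\approx u$. The remaining sides give
\[
y_2\approx y_3\approx A_au,\qquad y_4-y_2\approx A_bu,\qquad y_4\approx A_du.
\]
Hence $A_d\approx A_a+A_b$.

For $d=ab$, the sides $23$, $12$, $13$ and $14$ give $x_2\approx u$, $y_2\approx A_bu$, $y_3\approx A_du$ and $y_4\approx0$. The side $24$ gives $x_3-x_4\approx x_2-x_4\approx A_bu$. The side $34$ then gives $A_du\approx A_aA_bu$, so $A_d\approx A_aA_b$.

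Thus the matrices $A_a$ solve $\cP'$ up to rank $O(k)$, and Lemma~\ref{lem:scrambling} applies.
\end{proof}

\begin{lemm}
If $\delta_{\cP,\F}(c)\le k$ then $\delta_{M,\F}(c)=O(k)$.
\end{lemm}
\begin{proof}
We construct a standard arrangement from the matrices $A_a$ given by Lemma~\ref{lem:scrambling}. The subspaces of any two distinct labels then span a subspace close to $L$. For each equation put $p_{P_i}=t+p_i$, where the translation $t:\F^c\to L$ will be chosen separately for each equation, and
\[
\begin{array}{c|cccc}
 &p_1&p_2&p_3&p_4\\\hline
d=a+b&(0,0)&(0,A_a)&(I,A_a)&(I,A_d)\\
d=ab&(0,0)&(I,A_b)&(I,A_d)&(I-A_b,0)
\end{array}
\]
Up to rank $k$, the difference $p_i-p_j$ equals $(0,u)$ if $m_{ij}=\infty$ and $(u,A_{m_{ij}}u)$ otherwise. In all twelve cases $u$ is a difference of two distinct labels, so it is almost invertible. Therefore $W_{P_i}+W_{P_j}$ is close to $W_{P_i}\oplus W_{m_{ij}}$.

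It follows that each side spans dimension $2c+O(k)$. Next consider a basis of $M$ whose vertices all belong to one quadrangle. Up to $O(k)$ dimensions, its span contains the subspaces of one vertex and of two distinct labels. So this span has dimension $3c-O(k)$. Both statements hold for all translations.

We choose the translations one quadrangle at a time, keeping the property that each basis among the elements already placed spans dimension $3c-O(k)$. Only triples that contain both a new and an old vertex need attention. Such a triple can be written as $\{P,Q,e\}$, where $P$ and $Q$ are vertices, and either $P$ is its only new element or $Q$ and $e$ are its new elements. The pair $\{Q,e\}$ extends by a label to a basis that has already been treated, so $\dim(W_Q+W_e)\ge2c-O(k)$.

The subspace $(W_Q+W_e)\cap L$ has dimension at most $c$ and does not depend on the new translation $t$. Choose a surjection $\pi:L\to\F^c$ that vanishes on it. Then
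\[
\dim(W_P+W_Q+W_e)\ge\dim(W_Q+W_e)+\rk\bigl(\pi(p_P-p_Q)\bigr).
\]
The last matrix is $\pm\pi t$ plus a constant, so it has a free factor. Lemma~\ref{lem:generic} gives a $t$ that works for all these triples.

In the end every basis spans dimension $3c-O(k)$ inside $\F^{3c}$, and each $W_e$ has dimension $c$. Hence every pair spans dimension at least $2c-O(k)$. Every line spans dimension at most $2c+O(k)$. So the arrangement has error $O(k)$.
\end{proof}

\section{Almost commuting matrix algebras}\label{sec:commuting}

A nonzero space carrying $n$ commuting unital copies of $M_2(\F)$ has dimension at least $2^n$. We need this to remain true, up to a constant, when the commutators have relative rank polynomially small in $n$. Correcting the copies one after another would lose a constant factor at each step, so we argue differently.

\subsection{Almost invariant subspaces}
Results of the following kind appear in \cite{KP,PR}. We claim no novelty for the lemma or for its proof by submodularity, which we include because we need a linear bound.

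\begin{lemm}\label{lem:invariant}
Let a finite group $G$ act linearly on a vector space, and let $U$ be a subspace with $\dist(U,gU)\le e$ for all $g\in G$. Then there is a $G$-invariant subspace $U_0$ with $\dist(U,U_0)\le e$.
\end{lemm}
\begin{proof}
For a subspace $A$ let $\psi(A)$ be the average of $\dist(A,gU)$ over $g\in G$. Since $\dist(A,B)=2\dim(A+B)-\dim A-\dim B$, we have
\[
\psi(A+A')+\psi(A\cap A')\le\psi(A)+\psi(A').
\]
So a sum of minimizers of $\psi$ is a minimizer, and there is a largest minimizer $U_0$. It is $G$-invariant because $\psi$ is. Hence $\dist(U_0,U)=\psi(U_0)\le\psi(U)\le e$.
\end{proof}

\subsection{The dimension bound}
The first step of the next proof, which exchanges each copy of $M_2(\F)$ with a new tensor factor, is borrowed from Chao, Reichardt, Sutherland and Vidick~\cite{CRSV}.

\begin{prop}\label{prop:commuting}
Let $V$ have dimension $d\ge1$ and let $\pi_1,\dots,\pi_n:M_2(\F)\to\operatorname{End}(V)$ be unital algebra homomorphisms. Suppose that $\rk[\pi_i(a),\pi_j(b)]\le e$ for all $i\ne j$ and all matrix units $a,b$. If $d\ge256n^2e$, then $d\ge2^n/3$.
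\end{prop}
\begin{proof}
In a basis of $V$, the entries of the images of the matrix units generate a finitely generated ring. Its quotient by a maximal ideal is a finite field. Reduction preserves identities and does not increase ranks, so we may assume $\F=\F_q$.

Put $N=2^n$, $H=(\F^2)^{\otimes n}$ and $\widetilde V=V\otimes H$. We regard operators on $V$ or on $H$ as operators on $\widetilde V$. Let $\sigma_j(a)$ be the action of $a\in M_2(\F)$ on the $j$-th factor of $H$. With $e_{\alpha\beta}$ denoting the matrix units, define
\[
\Omega_j=\sum_{\alpha,\beta}\pi_j(e_{\alpha\beta})\sigma_j(e_{\beta\alpha}),\qquad \Omega=\Omega_1\cdots\Omega_n.
\]
The operator $\Omega_j$ is the image of the flip in $M_2(\F)\otimes M_2(\F)$. So $\Omega_j^2=1$ and $\Omega_j\sigma_j(a)\Omega_j=\pi_j(a)$. For $i\neq j$ and every $a$, the operator $\Omega_i$ commutes with $\sigma_j(a)$, and $\rk[\Omega_i,\pi_j(a)]\le16eN$. Consequently
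\begin{equation}\label{eq:swap}
\rk\bigl(\Omega\sigma_j(a)\Omega^{-1}-\pi_j(a)\bigr)\le16neN.
\end{equation}

For $x\in\operatorname{End}(H)$ let $A_x=\Omega^{-1}x\Omega$. Since $x$ commutes with $\pi_j(a)$, inequality~\eqref{eq:swap} gives $\rk[A_x,\sigma_j(a)]\le32neN$. Let $G=\mathrm{GL}_2(\F)^n$ act on $H$ through $\sigma_1,\dots,\sigma_n$. Then
\[
\rk(gA_xg^{-1}-A_x)\le32n^2eN\qquad\text{for all }g\in G.
\]
By Lemma~\ref{lem:invariant}, the graph of $A_x$ in $(V\oplus V)\otimes H$ is at distance at most $64n^2eN$ from a $G$-invariant subspace. The image of $G$ spans $\operatorname{End}(H)$, so that subspace equals $U_x\otimes H$ for some $U_x\subseteq V\oplus V$.

If $U_x=U_{x'}$, comparing the two graphs gives
\[
2d\rk_H(x-x')=2\rk(A_x-A_{x'})\le128n^2eN,
\]
where $\rk_H$ is the rank as an operator on $H$. Hence $\rk_H(x-x')\le N/4$. There are at most $q^{N^2/2}$ matrices of size $N$ and rank at most $N/4$, and $V\oplus V$ has at most $q^{4d^2}$ subspaces. Counting the elements $x$ yields
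\[
q^{N^2}\le q^{4d^2}q^{N^2/2},
\]
and so $d\ge N/\sqrt8\ge N/3$.
\end{proof}

We will use the proposition in the following form, which involves only four operators.

\begin{coro}\label{cor:witness}
Let $m,e\ge1$ and let $S,\bar S,X,Y$ be operators on a space $V$ of dimension $d$. Suppose that each of
\[
S\bar S-1,\qquad X^2,\qquad Y^2,\qquad XY+YX-1,\qquad [C,S^jA\bar S^j]
\]
has rank at most $e$, where $A,C\in\{X,Y\}$ and $1\le j\le m$. Then $d=O(m^3e)$, with an absolute implied constant, or $d\ge2^{m+1}/3$.
\end{coro}
\begin{proof}
We have $\dim\ker X\ge(d-e)/2$. The subspace
\[
K=\{v\in\ker X\mid XYv=v,\ Y^2v=0\}
\]
has codimension at most $2e$ in $\ker X$. Applying $X$ shows that $Y$ is injective on $K$ and that $K\cap YK=0$. So $V'=K\oplus YK$ has codimension at most $5e$, and we may assume that it is nonzero. The restrictions of $X$ and $Y$ to $V'$ are the images of $e_{12}$ and $e_{21}$ under a unital homomorphism $\pi_0:M_2(\F)\to\operatorname{End}(V')$.

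Choose a complement to $V'$, and extend operators on $V'$ by zero. The compression of $S$ to $V'$ has corank $O(e)$. Hence there is $S_0\in\mathrm{GL}(V')$ with $S_0\approx_e S$, and then $S_0^{-1}\approx_e\bar S$. Put $\pi_j=S_0^j\pi_0S_0^{-j}$ for $0\le j\le m$. Commutators of matrix units under $\pi_0$ and $\pi_j$ have rank $O(me)$ for $j\ge1$. By conjugation the same holds for any two distinct indices. Now apply Proposition~\ref{prop:commuting} to $V'$ with $n=m+1$.
\end{proof}

\section{Machines and their equations}\label{sec:machines}

\subsection{Machines}
Our machines have several stacks, one of which records the history of the computation. They also have an integer register $z$, through which they can detect the characteristic of the field.

\begin{defn}
A \emph{machine} has finite sets of states, stacks and transitions, an initial state $q_0$, and a finite alphabet. Each transition $\theta$ has
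\begin{enumerate}[(a)]
\item a source state and a target state,
\item for each stack $i$, two words $u_{\theta,i}$ and $v_{\theta,i}$ of length at most one,
\item an increment $\iota_\theta\in\{0,1\}$, and possibly one of the \emph{guards} $z=0$ and $z\ne0$,
\item a \emph{weight} $\lambda_\theta\in\{1,2\}$.
\end{enumerate}
Some transitions are \emph{marked}. The alphabet contains all transitions and a further letter $\#$. One stack has index $0$, and for every $\theta$ the word $u_{\theta,0}$ is empty and $v_{\theta,0}=\theta$.
\end{defn}

A \emph{configuration} is a triple $\gamma=(q,(w_i),z)$ consisting of a state, a word for each stack, and an integer. Words are written with the top letter first, and we put $|\gamma|=1+\sum_i|w_i|$. Fix a field $\F$. A transition $\theta$ \emph{applies} to $\gamma$ if its source is $q$, each $u_{\theta,i}$ is a prefix of $w_i$, and its guard holds for the image of $z$ in $\F$. The configuration $\theta\gamma$ is then obtained by passing to the target state, replacing each prefix $u_{\theta,i}$ by $v_{\theta,i}$, and adding $\iota_\theta$ to $z$. We call $\gamma$ \emph{complete} if $w_i$ is nonempty whenever $u_{\theta,i}$ is nonempty for some $\theta$ with source $q$.

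The initial configuration $\gamma_0$ has state $q_0$, empty stacks and $z=0$. A \emph{run} is a sequence $\gamma_0,\gamma_1,\dots$ with $\gamma_t=\theta_t\gamma_{t-1}$. We write $h_t$ for the number of transitions of weight two among $\theta_1,\dots,\theta_t$, and $m_t$ for the number of marked ones.

\subsection{The equations}
We say that $A$ \emph{factors through} $C_1,\dots,C_n$ to denote the equation $A=\sum_lK_lC_l$, where the $K_l$ are new variables used nowhere else. For given matrices $A$ and $C_l$ it can be solved exactly when $\bigcap_l\ker C_l\subseteq\ker A$.

\begin{construction}\label{con:system}
Given a machine and an integer $\Lambda\ge1$, we define a system $\cP$ in the variables
\[
E_q,\ R_i,\ T_{i,a},\ Z,\qquad F_{\theta,j},\ B_{\theta,j},\ D_{\theta,j},\qquad J_1,\dots,J_\Lambda,\qquad S,\bar S,X,Y,X',Y'.
\]
Here $q$ is a state, $i$ a stack, $a$ a letter, $\theta$ a transition and $1\le j\le\lambda_\theta$. For a word $w=a_1\cdots a_n$ put $T_{i,w}=T_{i,a_n}\cdots T_{i,a_1}$, which is $1$ if $w$ is empty. Informally, $R_i$ points to the top of stack $i$, and $T_{i,a}$ moves down past a letter $a$. The operators $F$ and $B$ move forward and backward in time, and $D$ carries the stacks forward. We impose the following equations for all values of the indices.
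\begin{enumerate}[(E1)]
\item The element $1$ factors through $J_1,\dots,J_\Lambda$, and $E_{q_0}J_l=J_l$ and $ZJ_l=0$.
\item $E_q=\sum_{\theta,j}B_{\theta,j}F_{\theta,j}$, where $\theta$ ranges over the transitions with source $q$.
\item If $u_{\theta,i}$ is a letter $a$, then $F_{\theta,j}$ factors through $T_{i,a}R_i$. If $\theta$ has guard $z\ne0$, then $F_{\theta,j}$ factors through $Z$. If it has guard $z=0$, then $F_{\theta,j}Z=0$.
\item Write $F=F_{\theta,j}$, $D=D_{\theta,j}$, $u=u_{\theta,i}$ and $v=v_{\theta,i}$, and let $q'$ be the target of $\theta$. Then
\[
E_{q'}F=F,\quad ZF=F(Z+\iota_\theta),\quad T_{i,v}R_iF=DT_{i,u}R_i,\quad [D,T_{i,a}]=0.
\]
If $v$ is a letter, then $T_{i,b}R_iF=0$ for all letters $b\ne v$.
\item $R_0E_q=E_q$, and $1$ factors through the family $(T_{0,a})_a$. The product $D_{\theta,j}R_0B_{\theta,l}$ equals $T_{0,\theta}R_0$ if $j=l$ and $0$ otherwise.
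\item Each of $S,\bar S,X,Y$ commutes with $R_0$ and with all $T_{0,\theta}$. Further, $S\bar S=1$ and $X^2=Y^2=0$. For marked $\theta$ we impose $T_{0,\theta}R_0(XY+YX-1)=0$.
\item Let $A,C\in\{X,Y\}$. Then $A'R_0=R_0A$. For unmarked $\theta$ we impose $A'T_{0,\theta}=T_{0,\theta}A'$. For marked $\theta$ we impose
\[
A'T_{0,\theta}=T_{0,\theta}SA'\bar S\qquad\text{and}\qquad[C,A']T_{0,\theta}=0.
\]
\end{enumerate}
\end{construction}

\subsection{From runs to approximate solutions}

\begin{lemm}\label{lem:model}
Let $\gamma_0,\dots,\gamma_\tau$ be a run over $\F$ and let $N\ge1$. Suppose that each $d_t=2^{-h_t}N$ is an integer, and that $2^{m_t+1}$ divides $d_t$ whenever $\theta_t$ is marked. If
\[
\sum_{t=0}^\tau(t+1)d_t\le c\le\Lambda N,
\]
then $\delta_{\cP,\F}(c)\le d_\tau$.
\end{lemm}
\begin{proof}
Choose spaces $H_t$ of dimension $d_t$, and identify $H_{t-1}$ with the direct sum of $\lambda_{\theta_t}$ copies of $H_t$. For $0\le s\le t\le\tau$ take a copy of $H_t$, called the \emph{cell} $(s,t)$. The cells with second index $t$ form \emph{level} $t$, and $(t,t)$ is its \emph{head}. Let $V$ be the direct sum of all cells and of a padding space, chosen so that $\dim V=c$. Maps between cells of one level are the identity of $H_t$. Operators are zero wherever no value is specified.

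In the run, let $\operatorname{top}_i(t)$ be the time at which the top letter of stack $i$ in $\gamma_t$ was pushed. If $\theta_s$ pushes a letter on stack $i$, let $\operatorname{next}_i(s)$ be the time at which the letter directly below it was pushed. Either number is $0$ if the letter in question does not exist. We define the operators as follows.
\begin{itemize}
\item $E_q$ is the identity on the heads $(t,t)$ for which $\gamma_t$ has state $q$. On $(t,t)$ the operator $Z$ is multiplication by the register of $\gamma_t$.
\item $R_i$ maps $(t,t)$ to $(\operatorname{top}_i(t),t)$. So $R_0$ is the projection onto the heads.
\item $T_{i,a}$ maps $(s,t)$ to $(\operatorname{next}_i(s),t)$ if $s\ge1$ and $v_{\theta_s,i}=a$. In addition, $T_{0,\#}$ is the identity on all cells $(0,t)$ and on the padding.
\item For each $t$ with $\theta_t=\theta$, the $j$-th projection $H_{t-1}\to H_t$ defines $F_{\theta,j}$ from $(t-1,t-1)$ to $(t,t)$, and $D_{\theta,j}$ from $(s,t-1)$ to $(s,t)$ for all $s<t$. The $j$-th inclusion defines $B_{\theta,j}$ from $(t,t)$ to $(t-1,t-1)$.
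\item $J_1,\dots,J_\Lambda$ map $V$ to the cell $(0,0)$ and have no common kernel. This is possible because $c\le\Lambda N$.
\end{itemize}

Equations (E1) hold by construction. Equations (E2) hold except on the last head, so they hold up to rank $d_\tau$. In (E3) the kernels of $T_{i,a}R_i$ and $Z$ are sums of cells and the padding. The operator $F_{\theta,j}$ is nonzero only on heads of configurations to which $\theta$ applies, and this gives (E3).

For (E4), both $T_{i,v}R_iF$ and $DT_{i,u}R_i$ are nonzero only on the heads $(t-1,t-1)$ with $\theta_t=\theta$. Both send such a head, by the $j$-th projection, to the cell of level $t$ that belongs to the top of the unchanged part of stack $i$. The operator $D$ commutes with $T_{i,a}$ because $\operatorname{next}_i(s)$ does not depend on the level. The rest of (E4) is immediate.

For (E5), each cell and the padding is mapped nontrivially by exactly one $T_{0,a}$. Each $T_{0,a}$ is injective on the sum of the summands that it does not kill, since $\operatorname{next}_0(s)=s-1$. So these operators have no common kernel. The last equation of (E5) expresses the composition of a projection with an inclusion.

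It remains to define the operators in (E6) and (E7). Suppose that $\theta_t$ is marked. Write $H_t=(\F^2)^{\otimes(m_t+1)}\otimes H_t'$. On each cell of level $t$ let $X$ and $Y$ act as $e_{12}$ and $e_{21}$ on the first factor. Let $S$ permute the $m_t+1$ factors cyclically, and let $\bar S=S^{-1}$. On the cell $(s,t)$ put $X'=S^jXS^{-j}$ and $Y'=S^jYS^{-j}$, where $j=m_t-m_s$. If $(s,t)$ lies in the image of $T_{0,\theta}$ for a marked $\theta$, then $1\le j\le m_t$, so $X'$ and $Y'$ commute with $X$ and $Y$ on this cell. On all other levels and on the padding put $S=\bar S=1$ and $X=Y=X'=Y'=0$. Then (E6) and (E7) hold exactly.
\end{proof}

\subsection{From approximate solutions to runs}
For the rest of this section, fix a solution of $\cP$ up to rank $k\ge1$ on $V=\F^c$. Implied constants depend only on the machine and $\Lambda$.

\begin{defn}
A \emph{deviation} of a word $w$ is a word $yb$, where $ya$ is a prefix of $w$ and $a,b$ are distinct letters. The \emph{tests} of a configuration $\gamma=(q,(w_i),z)$ are the operators
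\[
1-E_q,\qquad Z-z,\qquad T_{i,y}R_i\quad\text{for all stacks $i$ and deviations $y$ of $w_i$}.
\]
Let $U(\gamma)$ be their common kernel and let $\mu(\gamma)=\dim U(\gamma)$.
\end{defn}

There are $O(|\gamma|)$ tests. Replacing the words $w_i$ by prefixes removes tests, so it cannot decrease $\mu$. By (E1) we have $c-k\le\sum_l\rk J_l$ and $\rk J_l\le\mu(\gamma_0)+2k$. Therefore
\begin{equation}\label{eq:start}
\mu(\gamma_0)\ge c/\Lambda-3k.
\end{equation}

\begin{lemm}\label{lem:flow}
For every complete configuration $\gamma$,
\[
\mu(\gamma)\le\sum_{\theta\text{ applies to }\gamma}\lambda_\theta\,\mu(\theta\gamma)+O(|\gamma|^2k).
\]
\end{lemm}
\begin{proof}
Write $\gamma=(q,(w_i),z)$ and $U=U(\gamma)$. Let $\theta$ have source $q$, and use the abbreviations of (E4).

Suppose that $\theta$ does not apply. We claim that $F|_U$ has rank at most $k$. If some $u=u_{\theta,i}$ is not a prefix of $w_i$, then by completeness it is a deviation of $w_i$. So $F$ factors through a test up to rank $k$. The same is true if the guard $z\ne0$ fails, since $Z$ is then a test. If the guard $z=0$ fails, then $F|_U=z^{-1}FZ|_U$. The claim follows in each case.

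Suppose that $\theta$ applies. We claim that $gF|_U$ has rank $O(|\gamma|k)$ for each test $g$ of $\theta\gamma$. For the state and the register this is immediate from (E4). For stack $i$ write $w_i=uw$. A deviation of $vw$ is either a letter different from the letter $v$, which is covered by (E4), or a word $vy$ with $y$ a deviation of $w$. In the latter case
\[
T_{i,vy}R_iF\approx_k T_{i,y}DT_{i,u}R_i\approx_{|\gamma|k}DT_{i,uy}R_i.
\]
The right side vanishes on $U$, because $uy$ is a deviation of $w_i$.

Intersecting kernels, we find $U'\subseteq U$ of codimension $O(|\gamma|^2k)$ with the following properties. Equation (E2) holds exactly on $U'$. For $\theta$ with source $q$, the operator $F_{\theta,j}$ maps $U'$ into $U(\theta\gamma)$ if $\theta$ applies, and to zero if it does not. Since $E_q$ is the identity on $U'$, equation (E2) shows that these maps are jointly injective on $U'$.
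\end{proof}

The next lemma is the place where the size $c$ limits the length of a computation.

\begin{lemm}\label{lem:size}
Let $\gamma_0,\dots,\gamma_t$ be a run whose last transition is marked. Then
\[
\mu(\gamma_t)=O(t^5k)\qquad\text{or}\qquad 2^{h_t+m_t+1}\le3c+O(2^{h_t}t^2k).
\]
\end{lemm}
\begin{proof}
For a word $y$ put $P_y=T_{0,y}R_0$. Let $\eta=\theta_t\cdots\theta_1$ be the content of stack $0$ in $\gamma_t$, and let $\rho=\rk P_\eta$. The lemma follows from three claims.

\emph{Claim 1: $\mu(\gamma_t)\le\rho+O(tk)$.}
Put $U=U(\gamma_t)$. By (E5), $R_0|_U$ has rank at least $\dim U-k$. If $ya$ is a prefix of $\eta$, then $T_{0,b}P_y$ vanishes on $U$ for all $b\neq a$. As $1$ factors through the $T_{0,b}$ up to rank $k$, we get $\rk(P_y|_U)\le\rk(P_{ya}|_U)+k$. Iterating proves the claim.

\emph{Claim 2: $2^{h_t}\rho\le c+O(2^{h_t}t^2k)$.}
Let $y$ be a word of length less than $t$. By (E4) and (E5),
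\[
D_{\theta,j}P_yB_{\theta,l}\approx_{tk}T_{0,y}D_{\theta,j}R_0B_{\theta,l}\approx_k
\begin{cases}P_{\theta y}&\text{if }j=l,\\0&\text{if }j\ne l.\end{cases}
\]
The block matrix formed by the left sides has rank at most $\rk P_y$. Hence $\lambda_\theta\rk P_{\theta y}\le\rk P_y+O(tk)$. Apply this to $\theta_1,\dots,\theta_t$ in turn, starting from $\rk R_0\le c$.

\emph{Claim 3: $\rho=O(t^5k)$ or $\rho\ge2^{m_t+1}/3$.}
By (E6), each of $S,\bar S,X,Y$ commutes with $P_y$ up to rank $O(tk)$ for every prefix $y$ of $\eta$. Let $A,C\in\{X,Y\}$, and let $j$ be the number of marked letters of $y$. We show that
\begin{equation}\label{eq:conjugates}
A'P_y\approx_{t^2k}P_yS^jA\bar S^j.
\end{equation}
For empty $y$ this holds up to rank $k$ by (E7). Appending an unmarked letter adds at most $k$ to the error. Appending a marked letter $\theta$ adds $O(tk)$, because
\[
A'P_{y\theta}\approx_kT_{0,\theta}SA'\bar SP_y\approx_{tk}T_{0,\theta}S(A'P_y)\bar S
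\qquad\text{and}\qquad T_{0,\theta}SP_y\approx_{tk}P_{y\theta}S.
\]
This proves~\eqref{eq:conjugates}. For $1\le j\le m_t$ take the prefix $y$ that ends with the $j$-th marked letter of $\eta$. Then (E7) and~\eqref{eq:conjugates} give
\[
P_y[C,S^jA\bar S^j]\approx_{t^2k}[C,A']P_y\approx_k0.
\]
The operator $P_\eta$ is a left multiple of each $P_y$, and the first letter of $\eta$ is marked. Together with (E6), this shows that $P_\eta g$ has rank $O(t^2k)$ for each expression $g$ listed in Corollary~\ref{cor:witness}, with $m=m_t$.

Let $\pi:V\to V/\ker P_\eta$ be the quotient map and $\sigma$ a linear section. For $A\in\{S,\bar S,X,Y\}$ put $\hat A=\pi A\sigma$. Then
\[
\rk(\pi A-\hat A\pi)=\dim P_\eta A(\ker P_\eta)\le\rk[P_\eta,A]=O(tk).
\]
Each expression $g$ has at most three monomials, of degree $O(t)$. So its value on the operators $\hat A$ differs from $\pi g\sigma$ by rank $O(t^2k)$, and therefore has rank $O(t^2k)$. The claim follows from Corollary~\ref{cor:witness}, applied to the $\rho$-dimensional space $V/\ker P_\eta$.
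\end{proof}

\section{Prescribing the defect}\label{sec:prescribing}

\subsection{The general statement}
Both main theorems follow from one realization theorem.

\begin{defn}\label{def:admissible}
A family of functions $\varphi_p:\Z_{\ge0}\to\Z_{\ge0}$, indexed by $p\in\Pi$, is \emph{admissible} if the following hold.
\begin{enumerate}[(a)]
\item $\varphi_p(0)=0$ and $\varphi_p(n+1)-\varphi_p(n)\in\{0,1\}$ for all $p$ and $n$.
\item $(n-\varphi_p(n))/\log n\to\infty$ for each $p$.
\item $\varphi_p(n)=\varphi_0(n)$ for $n<p$, and one algorithm computes $\varphi_p(n)$ from $n$ and $p\le n$ in time polynomial in $n$.
\end{enumerate}
\end{defn}

\begin{theorem}\label{thm:general}
For every admissible family there is a simple connected matroid $M$ of rank three such that
\[
\delta_{M,\F}(c)\asymp2^{\varphi_p(\lfloor\log c\rfloor)}
\]
for every $p\in\Pi$ and every field $\F$ of characteristic $p$. The implied constants depend only on the family and on $p$.
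\end{theorem}

By Theorem~\ref{thm:transfer}, it suffices to find a system with this defect.

\subsection{The choice of machine}
Let $L$ be a positive integer, to be fixed below. Over a field of characteristic $p$ put
\[
\ell(m)=L\lfloor\log(m+1)\rfloor,\qquad n(m)=m+1+\ell(m),\qquad a(m)=n(m)-\varphi_p(n(m)).
\]
Then $1\le n(m+1)-n(m)\le L+1$, the function $a$ is nondecreasing, and $a(m)/\log m\to\infty$. We call $m\ge1$ an \emph{exit round} if $a(m)>a(m-1)$ and $a(m)\ge\ell(m)$.

\begin{construction}\label{con:machine}
The machine has a history stack, a \emph{counter} stack and several work stacks. It first puts a bottom symbol on each work stack. It then performs rounds $m=1,2,\dots$, each consisting of the following steps.
\begin{enumerate}[(1)]
\item It makes $\ell(m)-\ell(m-1)$ transitions of weight two, and afterwards one marked transition.
\item It raises $z$ to $n(m)$ one unit at a time, and uses the guards to record the first positive value of $z$, if any, that vanishes in $\F$. It now knows $p$ if $0<p\le n(m)$. It computes $a(m)$ and $a(m-1)$, which is possible by Definition~\ref{def:admissible}(c).
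\item If $m$ is not an exit round, it starts the next round. Otherwise it pushes $\#$ and then $a(m)-\ell(m)$ letters $1$ on the counter. It then has a choice of two transitions: one starts the next round, and the other \emph{exits} to a state $q_*$.
\end{enumerate}
There is only one transition with source $q_*$. It has weight two and target $q_*$, removes a letter $1$ from the counter, and changes nothing else except the history. Transitions have weight one and are unmarked unless stated otherwise.
\end{construction}

Stack machines simulate Turing machines with polynomial overhead. We can therefore implement this description so that it is deterministic apart from the choice in step (3), and so that all configurations in all runs are complete. The machine does not depend on $\F$.

The first $m$ rounds take $O(m^b)$ steps, uniformly in $\F$. Since $n(m)=O(m)$ for each fixed $L$, the integer $b$ can be chosen independently of $L$; only the implied constant depends on $L$. We set $L=2b+2$.

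There is then an integer $\Lambda_0$ such that every run over every field satisfies
\begin{equation}\label{eq:volume}
\sum_t(t+1)2^{-h_t}\le\Lambda_0.
\end{equation}
Indeed, during round $m$ we have $2^{-h_t}\le2^{-\ell(m-1)}\le(2/m)^L$, so this round contributes $O(m^{2b-L})=O(m^{-2})$. The steps after an exit in round $m$ contribute at most $\sum_{d\ge0}O(m^b+d)2^{-\ell(m)-d}=O(1)$.

Let $\cP$ be the system of Construction~\ref{con:system} for this machine and $\Lambda=2^{L+1}\Lambda_0$. Fix a field $\F$ of characteristic $p$. From now on implied constants may depend on $p$. The next two lemmas prove Theorem~\ref{thm:general}.

\begin{lemm}
We have $\delta_{\cP,\F}(c)=O(2^{\varphi_p(\lfloor\log c\rfloor)})$.
\end{lemm}
\begin{proof}
We may assume that $c$ is large. Let $m$ be maximal with $\Lambda_02^{n(m)}\le c$, and put $N=2^{n(m)}$. Then $c\le\Lambda N$. Let $m'\le m$ be minimal with $a(m')=a(m)$. Since $a$ is unbounded, $m'$ tends to infinity with $c$. Hence $m'$ is an exit round for large $c$.

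Consider the run that exits in round $m'$ and continues until the top of the counter is $\#$. It has $a(m')=a(m)\le n(m)$ transitions of weight two, so all the numbers $d_t=2^{-h_t}N$ are integers. At the marked transition of round $j\le m'$ we have $d_t=2^{n(m)-\ell(j)}$, which is divisible by $2^{j+1}$. By~\eqref{eq:volume}, Lemma~\ref{lem:model} applies and gives
\[
\delta_{\cP,\F}(c)\le2^{n(m)-a(m)}=2^{\varphi_p(n(m))}.
\]
Finally $n(m)=\log c+O(1)$, and the increments of $\varphi_p$ are at most one.
\end{proof}

\begin{lemm}
We have $2^{\varphi_p(\lfloor\log c\rfloor)}=O(1+\delta_{\cP,\F}(c))$.
\end{lemm}
\begin{proof}
Put $k=1+\delta_{\cP,\F}(c)$ and fix a solution of size $c$ up to rank $k$.

We first bound the dimension that can leave through an exit. Fix any value of the register. Let $\kappa_d$ be the configuration with state $q_*$, counter $1^d\#$, and all other stacks empty. It is complete. No transition applies to $\kappa_0$, and for $d\ge1$ the successor of $\kappa_d$ has all the tests of $\kappa_{d-1}$. So Lemma~\ref{lem:flow} gives
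\[
\mu(\kappa_0)=O(k),\qquad\mu(\kappa_d)\le2\mu(\kappa_{d-1})+O(d^2k).
\]
As $\sum_d d^22^{-d}$ converges, we obtain $\mu(\kappa_d)=O(2^dk)$. The configuration $\gamma$ reached by exiting in round $j$ has all the tests of $\kappa_{a(j)-\ell(j)}$, for the appropriate register. Hence
\begin{equation}\label{eq:exit}
2^{\ell(j)}\mu(\gamma)=O(2^{a(j)}k).
\end{equation}
This bound does not involve the length of the computation before the exit.

Let $m\ge1$ be minimal with $2^{n(m)}\ge4c$, so that $n(m)=\log c+O(1)$. Follow the run that never exits, up to the time $t$ of its $m$-th marked transition. Then $h_t=\ell(m)$ and $m_t=m$. Both $t$ and $2^{\ell(m)}$ are bounded by polynomials in $m$, while $a(m)/\log m\to\infty$. Therefore
\begin{equation}\label{eq:small}
2^{\ell(m)}t^5=O(2^{a(m)}).
\end{equation}

Apply Lemma~\ref{lem:flow} to $\gamma_s$ for each $s<t$, multiply by $2^{h_s}$, and add. The sum telescopes, apart from the errors and one term for each exit round $j<m$. The integers $a(j)$ strictly increase along the exit rounds, so by~\eqref{eq:exit} these terms add up to $O(2^{a(m)}k)$. The errors add up to $O(2^{\ell(m)}t^3k)$. With \eqref{eq:start} and~\eqref{eq:small} we get
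\begin{equation}\label{eq:survive}
c/\Lambda\le2^{\ell(m)}\mu(\gamma_t)+O(2^{a(m)}k).
\end{equation}

Now apply Lemma~\ref{lem:size}. In its first alternative, \eqref{eq:small} and \eqref{eq:survive} give $c=O(2^{a(m)}k)$. In its second alternative we have
\[
4c\le2^{n(m)}\le3c+O(2^{a(m)}k),
\]
with the same conclusion. Since $2^{n(m)}=O(c)$, it follows that $2^{\varphi_p(n(m))}=2^{n(m)-a(m)}=O(k)$, as required.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $g(n)=\log f(2^n)$. By (a), the increments of $g$ eventually lie in $[0,1]$, and $f(c)\asymp2^{g(\lfloor\log c\rfloor)}$. By (c) there is an integer-valued function $\tilde g$, computable in time polynomial in $n$, with $|\tilde g-g|\le C$ for some constant $C$.

Set $\varphi(0)=0$. Let $\varphi(n+1)=\varphi(n)+1$ if $\varphi(n)<\tilde g(n+1)$, and $\varphi(n+1)=\varphi(n)$ otherwise. For large $n$ the difference $\varphi-g$ changes by at most one in each step. It does not increase while it exceeds $C+1$, and does not decrease while it is below $-C$. So it is bounded. By (b), the constant family $\varphi_p=\varphi$ is admissible, and Theorem~\ref{thm:general} applies.
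\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
Clearly (ii) implies (i).

Assume (i). The zero arrangement gives $\delta_{M,\F}(c)\le c\,r(E)$, so $\beta_p\in[0,1]$. It also follows that an optimal arrangement spans dimension at most $2c\,r(E)$. Hence, for given $c$ and $k$, the statement $\delta_{M,\F}(c)\le k$ is an explicit first-order sentence about $\F$. By quantifier elimination, its truth in an algebraically closed field $\mathbb K_p$ of characteristic $p$ is decidable uniformly in $p$. So
\[
q(p,s)=\frac1s\bigl\lfloor\log\bigl(1+\delta_{M,\mathbb K_p}(2^s)\bigr)\bigr\rfloor
\]
is computable, and it converges to $\beta_p$. This proves (iii).

Assume (iii), with $\beta_p=\lim_sq(p,s)$. Run a Turing machine that lists $q(p,1),q(p,2),\dots$ for $n$ steps. Let $b(p,n)$ be the last value listed, truncated to $[0,1]$, or $0$ if there is none. Then $b(p,n)\to\beta_p$. Let $p'=p$ if $p\le n$ and $p'=0$ otherwise, and define
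\[
x_{p,n}=\min\Bigl\{b(p',n),\ 1-\frac1{\lceil\sqrt n\rceil}\Bigr\},\qquad
\varphi_p(n)=\lfloor x_{p,1}+\dots+x_{p,n}\rfloor.
\]
Conditions (a) and (c) of Definition~\ref{def:admissible} hold by construction, and (b) holds because $n-\varphi_p(n)\ge n/\lceil\sqrt n\rceil$. Moreover $\varphi_p(n)/n\to\beta_p$. The matroid of Theorem~\ref{thm:general} therefore has the required exponents. It is almost multilinear over every field, since $n-\varphi_p(n)\to\infty$ for each $p$.
\end{proof}

\section{The overhead of linear secret sharing schemes}\label{sec:sharing}

Let $M=(E,r)$ be a connected matroid with at least two elements, and let $e_0\in E$. The \emph{port} of $M$ at $e_0$ is the access structure on $E\setminus\{e_0\}$ in which a set is qualified if it spans $e_0$. A perfect linear scheme for the port, with secrets in $\F^c$, is given by an arrangement such that $\dim W_{e_0}=c$, $W_{e_0}\subseteq W_A$ for qualified $A$, and $W_{e_0}\cap W_A=0$ for unqualified $A$. The share of $e$ has $\dim W_e$ symbols. Let $\omega(c)$ be the least value of $\max_{e\ne e_0}\dim W_e-c$ over all such schemes.

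We use the polymatroid form of the Brickell--Davenport theorem \cite{BD,MP}. Suppose that an access structure on $E\setminus\{e_0\}$ has every participant in a minimal qualified set. Let $h$ be a polymatroid on $E$ with $h(\{e\})\le1$ for all $e$, such that $h(A\cup\{e_0\})-h(A)$ is $0$ for qualified $A$ and $1$ for unqualified $A$. The theorem states that $h$ is then the rank function of a matroid, which is necessarily connected. We also use Lehman's theorem that a connected matroid is determined by its circuits through one element \cite[Section~4.3]{Oxl}.

\begin{prop}\label{prop:sharing}
For every finite field $\F$ we have $\omega\asymp\delta_{M,\F}$.
\end{prop}
\begin{proof}
For the port of $M$, the conditions on $h$ above form a finite system of linear inequalities. By the two theorems its only solution is $r$. A scheme with overhead $k$ gives a function $h(A)=\frac1c\dim W_A$ which violates these inequalities by at most $k/c$. By Hoffman's theorem~\cite{Hof}, the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. So $\|h-r\|_\infty=O(k/c)$, that is, $\delta_{M,\F}(c)=O(k)$.

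Conversely, take an arrangement with error $k$ at scale $c$. The subspace $W_{e_0}\cap W_A$ has codimension at most $2k$ in $W_{e_0}$ for qualified $A$, and dimension at most $3k$ for unqualified $A$. Inside the intersection of the subspaces of the first kind, choose a subspace that meets the sum of those of the second kind trivially. We can take its dimension $c'$ to satisfy $c-O(k)\le c'\le c$. Using it in place of $W_{e_0}$ gives a perfect scheme for $c'$ symbols, with shares of at most $c+k$ symbols. Every access structure has a linear scheme for one symbol, obtained by sharing the secret additively within each minimal qualified set. Adding $c-c'$ copies of that scheme shows that $\omega(c)=O(k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharing}]
Apply Proposition~\ref{prop:sharing} to a port of the matroid in Theorem~\ref{thm:rates}. This matroid is simple of rank three, so its circuits have three or four elements.
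\end{proof}

\begin{rmrk}
Our lower bounds concern subspace arrangements and linear schemes. We do not know whether arbitrary random variables can approximate the same matroids at a better rate, measured against the logarithm of the alphabet size. Theorem~\ref{thm:rates} also leaves out rates very close to linear, such as $c/\log\log c$, for which the estimate~\eqref{eq:small} fails.
\end{rmrk}

\end{document}
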